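# Estimation of High-Dimensional Games without a First Stage or an Equilibrium Selection Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a $k$-sparse payoff parameter $\theta_0\in\mathbb R^p$ in a static game of incomplete information, from $n$ independent markets. Orthogonal two-stage estimators attain the oracle rate $\sqrt{k\log p/n}$ when the equilibrium played is a function of the covariates that can be learned at roughly the rate $n^{-1/4}$. We attain this rate with no first stage and no restriction on equilibrium selection, in finite games whose payoffs are linear in $\theta_0$. The main condition is that the design matrix, restricted to the unknown set of markets with a unique regular equilibrium, has smallest eigenvalue at least $\gamma>0$. The estimator runs in time $\mathrm{poly}(n)\,p^{O(\log(2/\gamma))}$.

This exponent is optimal among statistical query algorithms, and we determine the interaction strength at which it appears. In the two-player logit game with interaction effects at most $4$, one pass over the data suffices. For any bound larger than $4$, the statistical query complexity is $p^{\Theta(\log(1/\gamma))}$. The computational threshold thus coincides with the threshold for multiple equilibria. Our estimators use moment functions that point toward $\theta_0$ whichever equilibrium generated the data.

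## 1 Introduction

In a static game of incomplete information, the vector $g$ of choice probabilities in a market with covariates $z$ solves

$$g=G\big(\Lambda(z,g)\,\theta_0\big).\tag{1}$$

Here $\Lambda(z,g)\theta_0$ is the vector of expected payoffs, the feature matrix $\Lambda$ is known, and the link $G$ is determined by the distribution of the private shocks. The researcher sees $z$ and the actions $y$ in $n$ independent markets, but not $g$. The parameter $\theta_0\in\mathbb R^p$ has at most $k$ nonzero entries, and $p$ may be much larger than $n$.

An oracle who observed $g$ could estimate $\theta_0$ at the rate $\sqrt{k\log p/n}$ by a regularized regression. We ask whether this rate is available without $g$, and at what computational cost.

**The First Stage.** The usual approach estimates $g$ by regressing $y$ on $z$ and plugs the result into (1) [6]. Chernozhukov, Nekipelov, Semenova and Syrgkanis [12] construct a convex orthogonal loss for the second stage. Their Corollary 13 bounds the error by a multiple of $\sqrt k\,(\sqrt{\log p/n}+g_n^2)$, where $g_n$ is the first-stage error, provided that $k=o((n/\log p)^{1/4})$ and $kg_n=o(1)$.

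The model itself gives no control over $g_n$. Equation (1) may have several solutions, and it is silent on which one is played. If the choice varies irregularly with $z$, no regression method has a guaranteed rate. If it depends on something unobserved, $\mathbb E[y\mid z]$ is a mixture of equilibria and need not solve (1).

**Example 1** (Two-Player Game)**.** *The game of [12] has two players with binary actions and*

$$g_i=G(x_i'\alpha^i+\Delta^i g_{-i}),\qquad i=1,2,\tag{2}$$

*with $\theta=(\alpha^1,\Delta^1,\alpha^2,\Delta^2)$. Let $L=\max G'$, so that $L=1/4$ for the logistic link. The equilibrium is unique if $|\Delta^1|,|\Delta^2|<1/L$. If $\Delta^1=\Delta^2>1/L$, some values of the indices $x_i'\alpha^i$ give at least three equilibria.*

**Outline of Main Results.** All three results below allow an arbitrary, possibly random, selection of equilibria.

1. *General games (Theorem 7).* Suppose that the design matrix has smallest eigenvalue at least $\gamma$ on the markets where the true game has a unique regular equilibrium. These markets need not be known and may be a small minority. Under boundedness and moment conditions, the error $O(\gamma^{-1}\sqrt{k\log p/n})$ is attainable once $n\gtrsim\gamma^{-6}k\log p$. The running time is $\mathrm{poly}(n)\,p^{O(\log(2/\gamma))}$.

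2. *Stable markets (Theorem 3).* If every candidate parameter gives a nonexpansive best response in sufficiently many markets, one pass over the data attains this rate with explicit constants. In Example 1 this covers the whole range $|\Delta^i|\le 1/L$.

3. *A sharp threshold (Theorem 8).* If $|\Delta^i|$ may exceed $1/L$ by any fixed amount, the statistical query complexity of Example 1 is $p^{\Theta(\log(1/\gamma))}$.

Unlike [12], which can treat one player at a time, we use a specification of every player's payoff. The constant in the exponent of the first result is large, so that result describes what is possible. The second gives the practical estimator.

**Constructing an Oriented Moment.** Orthogonality makes a moment insensitive to small errors in $g$. We use a global property: the expected moment at any $\theta$ should have a positive inner product with $\theta-\theta_0$. In Example 1, let $q$ be an equilibrium of the *candidate* game $\theta$, and for player $i$ take

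$$(q_i-y_i)\,(x_i;\,y_{-i}).\tag{3}$$

The instrument is the opponent's realized action. We show that (3) has the required sign in every market where the candidate game is stable, even if the true game has many equilibria there. Stability of the candidate can be checked, so the remaining markets can be discarded without knowing $\theta_0$ or the selection rule.

Some candidates may leave no stable markets. For the general result we therefore use a second moment, guided by a rough guess of the payoffs. A short list contains a good guess. We choose among the resulting estimates with a moment inequality that holds under every selection rule.

**Literature Review.** Higher-order orthogonality [20, 11] weakens the rate required of a first stage, but still requires a convergent one. Nested pseudo-likelihood [3] can converge to a wrong limit [23]. The guarantees for the Newton-type iteration of [13] concern a finite state space, a single equilibrium in the data, and a good starting value. Our matrix weight in Section 3.2 is of the same Newton type.

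With unrestricted selection, the literature offers set identification [9] and identification from the mixture structure of conditionally independent actions [14, 4]. Using markets with a unique equilibrium is an established idea [26]. The closest work is Xu [27], who obtains $\sqrt n$-consistency in fixed dimension from such markets. Our contribution is to exploit these markets in high dimension, uniformly over selection rules, and to determine the cost of doing so. The inequality in Lemma 6 is related to the obedience inequalities of [21].

Updating a parameter by comparing a candidate's solution with the observed one is familiar from generalized linear models [18] and online inverse optimization [7]. Noisy inverse problems are studied in [5], and recent methods for learning games appear in [8, 16]. Section 2 adapts the multistage sparse stochastic approximation of [2, 17]. The lower bound uses the Fourier method of [10]. Hiding low-order moments behind an adversarial choice follows the work of [15] on Massart noise, where a logarithmic exponent also arises.

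## 2 Estimation with Oriented Moments

Let $w_1,\dots,w_n$ be i.i.d. copies of $w$, and let $p\ge3$. Let $\Theta\subset\mathbb R^p$ be a compact convex set that contains the $k$-sparse vector $\theta_0$ and a known $k$-sparse starting point, such as $0$.

**Definition 1** (Oriented Moment)**.** *A function $\psi(w,\theta)\in\mathbb R^p$ is $(H,\sigma,\eta)$-oriented on $\Theta$ if $\|\psi\|_\infty\le H$ and*

$$\forall\theta\in\Theta:\quad\langle\mathbb E[\psi(w,\theta)],\theta-\theta_0\rangle\ge\sigma\|\theta-\theta_0\|_2^2-\eta.$$

This is a Minty condition at $\theta_0$. The moment need not be a gradient, and it need not be continuous in $\theta$.

**Algorithm 1** Regularized Estimator for an Oriented Moment

*Input:* $\psi$, the constants $H,\sigma,\eta,k,\delta$, and a $k$-sparse point $c\in\Theta$.

1. Set $\varrho=2\log p/(2\log p-1)$ and
$$r=\max\Big\{\frac{400H}{\sigma}\sqrt{\frac{k\log(p/\delta)}n},\ 3\sqrt{\frac\eta\sigma}\Big\}.$$
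Let $J\ge0$ be the least integer with $2^Jr\ge3H\sqrt k/\sigma$.

2. For $j=J,J-1,\dots,1$, set
$$r_j=2^jr,\qquad R=\sqrt{2k}\,r_j,\qquad n_j=\Big\lceil\frac{2^{16}H^2k\log(2^jp/\delta)}{\sigma^2r_j^2}\Big\rceil,\qquad\lambda=\frac{3H\sqrt{n_j\log p}}R.$$
Let $\mathcal T=\{\theta\in\Theta:\|\theta-c\|_1\le R\}$, and stop if it is empty. On $n_j$ fresh observations compute, for $t=1,\dots,n_j$,
$$\theta_t=\arg\min_{\theta\in\mathcal T}\ \sum_{s<t}\langle\psi(w_s,\theta_s),\theta\rangle+\frac\lambda2\|\theta-c\|_\varrho^2.$$
Replace $c$ by the average of the $\theta_t$, truncated to its $k$ largest entries in absolute value.

*Return:* $\hat\theta=c$.

**Theorem 1** (Convergence Rate under Orientation)**.** *If $\psi$ is $(H,\sigma,\eta)$-oriented on $\Theta$, then Algorithm 1 uses at most $n$ observations, and $\|\hat\theta-\theta_0\|_2\le r$ with probability at least $1-\delta$.*

## 3 Oriented Moments for Games of Incomplete Information

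Player $i$ has an outside option and $d_i$ other actions, coded as $y_i\in\{0,e_1,\dots,e_{d_i}\}$. Let $d=\sum_id_i$, let $\mathcal Y\subset\mathbb R^d$ be the set of action profiles, and let $\mathcal Q$ be its convex hull.

The known matrix $\Lambda(z,y)\in\mathbb R^{d\times p}$ has one row for each action. The rows of player $i$ do not depend on $y_i$. We extend $\Lambda(z,\cdot)$ to $\mathcal Q$ by taking expectations under independent play, so it is affine in each $q_i$. The *game* in market $z$ under $\theta$ is the map $A_{z,\theta}(q)=\Lambda(z,q)\theta$. Such maps carry the norm

$$\|A\|=\max_{y\in\mathcal Y}\|A(y)\|_\infty=\max_{q\in\mathcal Q}\|A(q)\|_\infty.$$

The link $G:\mathbb R^d\to\mathcal Q$ is the gradient of a convex function, as in additive random utility models. An *equilibrium* of $A$ is a solution of $q=G(A(q))$. One exists by Brouwer's theorem.

**ASSUMPTION 1** (Equilibrium Play)**.** *In each market, $g$ is an equilibrium of $A_{z,\theta_0}$. Given $(z,g)$, the actions $y_i$ are independent with means $g_i$. We observe $w=(z,y)$.*

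The conditional law of $g$ given $z$ is unrestricted.

**REGULARITY ASSUMPTION 2** (Bounded Payoffs)**.** *Every column of $\Lambda(z,y)$ has $\ell_1$ norm at most $H$, and $\|A_{z,\theta}\|\le T$ for $\theta\in\Theta$. The link is twice continuously differentiable, with $\nabla G\succeq\nu I$ on $[-T,T]^d$ for some $\nu>0$.*

For a set of markets $\mathcal E$ and for $t,t^0\in\mathbb R^d$, write

$$\Sigma(\mathcal E)=\mathbb E\big[1\{z\in\mathcal E\}\Lambda(z,g)'\Lambda(z,g)\big],\qquad\bar G(t,t^0)=\int_0^1\nabla G\big(t^0+s(t-t^0)\big)\,ds.$$

When $\mathcal E$ contains all markets, $\Sigma(\mathcal E)$ is the oracle design matrix $\Sigma_{\rm games}$ of [12], with one block for each player in Example 1. The matrix $\bar G(t,t^0)$ is symmetric, and $G(t)-G(t^0)=\bar G(t,t^0)(t-t^0)$.

### 3.1 Oriented Moments from Stable Markets

**Definition 2** (Stable Game)**.** *A game $A$ is stable if there is a positive diagonal matrix $W$ such that, for all $q\in\mathcal Q$ and $t^0\in[-T,T]^d$,*

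$$\bar G(A(q),t^0)\preceq W,\qquad\|W^{1/2}\nabla A(q)W^{1/2}\|_{\rm op}\le1.$$

For each $\theta\in\Theta$, let $\mathcal S(\theta)$ be any known set of markets in which $A_{z,\theta}$ is stable. Let $q(z,\theta)$ be an equilibrium of $A_{z,\theta}$. The general form of (3) is

$$\psi(w,\theta)=1\{z\in\mathcal S(\theta)\}\,\Lambda(z,y)'\big(q(z,\theta)-y\big).\tag{4}$$

**Lemma 2** (Orientation under Arbitrary Selection)**.** *Under Assumptions 1 and 2, for every $\theta\in\Theta$ and $u=\theta-\theta_0$,*

$$\mathbb E[\langle\psi(w,\theta),u\rangle\mid z,g]\ge\frac\nu2\,1\{z\in\mathcal S(\theta)\}\,\|\Lambda(z,g)u\|_2^2.$$

**Theorem 3** (Oracle Rate in One Pass)**.** *Let Assumptions 1 and 2 hold, and suppose that $\Sigma(\mathcal S(\theta))\succeq\gamma I$ for all $\theta\in\Theta$. Then Algorithm 1, with the moment (4), $\sigma=\nu\gamma/2$ and $\eta=0$, satisfies with probability at least $1-\delta$*

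$$\|\hat\theta-\theta_0\|_2\le\frac{800H}{\nu\gamma}\sqrt{\frac{k\log(p/\delta)}n}.$$

**Example 2** (Moderate Interactions)**.** *Suppose that $\nabla G\preceq LI$ and that $\|\nabla A_{z,\theta}(q)\|_{\rm op}\le1/L$ on $\Theta$, which is a convex restriction on $\theta$. Every market is then stable with $W=LI$, and the design condition is the oracle's. The number of players may grow, and the interaction network may be part of the unknown sparse vector.*

**Example 3** (Strong Interactions with a Payoff Shifter)**.** *Take Example 1 with the logistic link and $|\Delta^i|\le\bar\Delta$, for any $\bar\Delta$. Every secant of the logistic function through $t$ has slope at most $\min\{1/4,1/|t|\}$. Hence a market is stable, with $W=\mathrm{diag}(4/\bar\Delta^2,1/4)$, whenever $|x_1'\alpha^1|\ge\bar a:=\bar\Delta+\bar\Delta^2/4$.*

*Suppose that one covariate in $x_1$ has coefficient at least $\underline\alpha>0$ on $\Theta$. Suppose also that, given the other covariates, it exceeds $\bar a/\underline\alpha$ with probability at least $\pi$, and falls below $-\bar a/\underline\alpha$ with probability at least $\pi$. Then $\Pr(z\in\mathcal S(\theta))\ge\pi$ for every $\theta$. If $\Pr(\|\Lambda(z,g)u\|_2<c)\le\pi/2$ for all unit vectors $u$, Theorem 3 applies with $\gamma=\pi c^2/2$.*

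### 3.2 Oriented Moments for General Games

Theorem 3 places a condition on every candidate parameter. We now require a condition only at the truth, and we drop stability.

**Definition 3** (Regular Game)**.** *A game $A$ is $\mu$-regular if there is $q^*\in\mathcal Q$ with $\|q-G(A(q))\|_2\ge\mu\|q-q^*\|_2$ for all $q\in\mathcal Q$.*

In that case $q^*$ is the unique equilibrium. Conversely, by compactness, a game with a unique equilibrium at which $q\mapsto q-G(A(q))$ has nonsingular Jacobian is $\mu$-regular for some $\mu>0$. Let $\mathcal U=\{z:A_{z,\theta_0}\text{ is }\mu\text{-regular}\}$.

**ASSUMPTION 3** (Design)**.** *$\Theta=\{\theta:\|\theta\|_1\le B\}$ and $T=HB$. For all $u\in\mathbb R^p$, $\mathbb E\|A_{z,u}\|^4\le\kappa\|u\|_2^4$. Finally, $\Sigma(\mathcal U)\succeq\gamma I$ for some $\gamma\in(0,1]$.*

The fourth-moment bound holds, for instance, when the rows of $\Lambda$ are sub-Gaussian vectors. In this subsection and its proofs, $c$ and $C$ are positive constants that depend only on $(d,G,H,B,\mu,\kappa)$. Let $\mathcal A$ be the set of maps $\mathcal Q\to[-T,T]^d$ that are affine in each $q_i$.

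**Lemma 4** (Local Orientation)**.** *There is a constant $\beta>0$ with the following property. Each $\mu$-regular $A^*\in\mathcal A$ has a matrix $M$, with $\|M\|_{\rm op}\le C$, such that any $A,A^0\in\mathcal A$ within $5\beta$ of $A^*$, and any equilibria $q$ of $A$ and $g$ of $A^0$, satisfy*

$$\langle M(A(q)-A^0(q)),q-g\rangle\ge\tfrac12\|q-g\|_2^2,\tag{5}$$

$$c\|A(g)-A^0(g)\|_2\le\|q-g\|_2\le C\|A-A^0\|.\tag{6}$$

**A Guided Moment.** The set $\mathcal A$ is bounded and finite-dimensional. Fix a finite collection $\mathcal N$ of $\mu$-regular games in $\mathcal A$ that comes within $\beta$ of every such game. It does not depend on $n$, $p$, $k$ or $\gamma$.

A *guide* $\vartheta\in\Theta$ *accepts* market $z$ if $\|A_{z,\vartheta}-A^*\|\le2\beta$ for some $A^*\in\mathcal N$. Let $M$ be the matrix of the first such $A^*$. With $q=q(z,\theta)$ any equilibrium of $A_{z,\theta}$, define

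$$\psi_\vartheta(w,\theta)=\begin{cases}\text{a subgradient of }\theta\mapsto\|A_{z,\theta-\vartheta}\|&\text{if }\|A_{z,\theta-\vartheta}\|>2\beta,\\ \Lambda(z,q)'M'(q-y)&\text{if }\|A_{z,\theta-\vartheta}\|\le2\beta\text{ and }\vartheta\text{ accepts }z,\\ 0&\text{otherwise.}\end{cases}\tag{7}$$

In the first case we take plus or minus the row of $\Lambda$ that attains the norm. Let $\pi(\vartheta)=\Pr(\|A_{z,\vartheta-\theta_0}\|>\beta)$ be the probability that the guide misjudges a market.

**Lemma 5** (Orientation of the Guided Moment)**.** *Under Assumptions 1–3, for every $\vartheta\in\Theta$, the moment $\psi_\vartheta$ is $(C,\,c\gamma,\,C\pi(\vartheta))$-oriented on $\Theta$.*

**Comparing Estimates.** For $\theta,\vartheta\in\Theta$, put $\bar t=\frac12\Lambda(z,q(z,\vartheta))(\theta+\vartheta)$ and

$$\ell(w;\theta,\vartheta)=1\{\vartheta\text{ accepts }z\}\,\big\langle y-G(\bar t),\ \bar t-\Lambda(z,y)\theta\big\rangle.\tag{8}$$

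This statistic measures the evidence that $\vartheta$ produces against $\theta$.

**Lemma 6** (Comparison under Arbitrary Selection)**.** *Under Assumptions 1–3, for all $\theta,\vartheta,\theta^*\in\Theta$,*

$$\mathbb E\,\ell(w;\theta^*,\vartheta)\le C\|\theta^*-\theta_0\|_2,\qquad\mathbb E\,\ell(w;\theta,\theta^*)\ge\frac{\nu\gamma}4\|\theta-\theta_0\|_2^2-C\|\theta^*-\theta_0\|_2.$$

**Algorithm 2** Regularized Estimator for General Games

1. Split the sample into three equal parts. Set $m=\lceil C_1\log(2/\gamma)\rceil$ and $\rho=c_1\sqrt\gamma$.
2. For every average $\vartheta$ of $m$ vectors from $\{0,\pm Be_1,\dots,\pm Be_p\}$, run Algorithm 1 with $\psi_\vartheta$ on the first part, starting at $0$. Let $\mathcal L$ be the list of outputs.
3. On the second part, choose $\tilde\theta\in\arg\min_{\theta\in\mathcal L}\max_{\vartheta\in\mathcal L}\mathbb E_n\,\ell(w;\theta,\vartheta)$, where $\mathbb E_n$ is the sample mean.
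4. On the third part, run Algorithm 1 with the moment $\psi_\theta(w,\theta)$ on $\{\theta\in\Theta:\|\theta-\tilde\theta\|_2\le\rho\}$, starting at $\tilde\theta$.

*Return:* the output $\hat\theta$ of step 4.

The constants $C_1,c_1$ and the inputs to Algorithm 1 are specified in Appendix B.5.

**Theorem 7** (Oracle Rate in General Games)**.** *Let Assumptions 1–3 hold and let $n\ge C\gamma^{-6}k\log(p/\delta)$. For every equilibrium selection rule, Algorithm 2 satisfies with probability at least $1-3\delta$*

$$\|\hat\theta-\theta_0\|_2\le\frac C\gamma\sqrt{\frac{k\log(p/\delta)}n}.$$

*Its running time is $\mathrm{poly}(n)\,p^{C\log(2/\gamma)}$.*

**Remark 1** (Computing Equilibria)**.** We write the proofs for exact equilibria. Suppose that $\|\tilde q-G(A(\tilde q))\|_2\le\epsilon$. Then $q=G(A(\tilde q))$ is an exact equilibrium of $A$ shifted by the constant $A(\tilde q)-A(q)$, and its payoff vector $A(\tilde q)$ still lies in $A(\mathcal Q)$. The proofs apply to the shifted game, for which Lemma 4 leaves a spare $\beta$. The conclusions of Lemmas 2, 5 and 6 change by $O(\epsilon)$, so inverse polynomial accuracy suffices.

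For fixed $d$, a grid search gives this accuracy. In a stable game of any size, $q\mapsto G(A(q))$ is nonexpansive in the norm $\|W^{-1/2}\cdot\|_2$. The averaged best-response iteration therefore has residual $O(j^{-1/2})$ after $j$ steps.

## 4 Application: The Computational Threshold in Two-Player Games

We now show that the exponent in Theorem 7 is necessary, and that the need for it begins exactly where Example 2 ends. A *statistical query* of tolerance $\tau$ submits a function $\phi(w)\in[-1,1]$ and receives an arbitrary number within $\tau$ of $\mathbb E\,\phi(w)$ [19]. Queries may be adaptive and randomized. This model describes estimators that use the data through sample moments, including gradient methods on a likelihood or a GMM criterion.

In Example 1, let $G$ be a twice continuously differentiable distribution function with $G'>0$ and $G'(t)\to0$ as $|t|\to\infty$. Let $\mathcal P$ be the class of laws with $\|x_i\|_\infty\le1$ and $|\Delta^i|\le\bar\Delta$ that satisfy Assumptions 1–3 with $H=1$, $\mu=1/2$ and $\kappa=14$.

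Let $\mathrm{SQ}(\mathcal P)$ be the least integer $Q$ for which some algorithm with $Q$ queries of tolerance $1/Q$ achieves $\|\hat\theta-\theta_0\|_2\le\gamma$, with probability at least $2/3$, on every law in $\mathcal P$.

**Theorem 8** (Sharp Threshold)**.** *Let $L=\max G'$. The constants below depend only on $(G,\bar\Delta,B)$.*

1. *If $\bar\Delta\le1/L$, then $\mathrm{SQ}(\mathcal P)\le C\gamma^{-4}kp\log p$.*

2. *If $\bar\Delta>1/L$, there is $B_0=B_0(G,\bar\Delta)$ such that the following holds for every $B\ge B_0$. For $\gamma\le\gamma_0$ and $3\log(1/\gamma)\le k\le p^{1/3}$,*
$$p^{\,c\log(1/\gamma)}\le\mathrm{SQ}(\mathcal P)\le p^{\,C\log(1/\gamma)}.$$

The threshold is $4$ for logit and $\sqrt{2\pi}$ for probit. For example, take $\gamma=1/p$ and $k=\lceil3\log p\rceil$. By Theorem 7, polynomially many observations suffice on both sides of the threshold. The query complexity is polynomial up to the threshold and $p^{\Theta(\log p)}$ above it.

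**Remark 2** (One Equilibrium per Market State)**.** The lower bound persists when the equilibrium must be a deterministic function of $z$, provided that $z$ includes a continuous payoff-irrelevant covariate. See Appendix C.5.

**Remark 3** (The Design Condition)**.** The set $\mathcal U$ in Assumption 3 cannot be replaced by the set of all markets. Appendix C.5 gives distinct parameters that generate the same law of $w$, although the oracle design matrix is well conditioned. The rate $\sqrt{k\log p/n}$ is optimal, up to replacing $\log p$ by $\log(p/k)$, already for sparse logistic regression [1].

## A Omitted Proofs from Section 2

*Proof of Theorem 1.*

**Sample size.** For $1\le j\le J$ we have $r_j<6H\sqrt k/\sigma$. The quantity rounded up in $n_j$ therefore exceeds one, and rounding at most doubles it. Since $\log(2^jp/\delta)\le(1+j)\log(p/\delta)$ and $\sum_{j\ge1}4^{-j}(1+j)<1$,

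$$\sum_jn_j\le\frac{2^{17}H^2k\log(p/\delta)}{\sigma^2r^2}\le n.$$

**Starting point.** Let $x=\|c-\theta_0\|_2$. Orientation at $c$ gives $\sigma x^2\le H\sqrt{2k}\,x+\eta$. Hence

$$x\le\max\{3H\sqrt k/\sigma,\sqrt{2\eta/\sigma}\}\le2^Jr.$$

**One round.** Suppose that $\|c-\theta_0\|_2\le r_j$ at the start of round $j$. Both vectors are $k$-sparse, so $\theta_0\in\mathcal T$. Write $\psi_t=\psi(w_t,\theta_t)$.

We use the regret bound for following the regularized leader [25, Theorem 2.11]. If a nonnegative regularizer $F$ is $a$-strongly convex and the losses are $b$-Lipschitz in the same norm, then the regret against $\theta_0$ after $n_j$ steps is at most $F(\theta_0)+n_jb^2/a$. For the norm $\|\cdot\|_\varrho$ we have $a=\lambda(\varrho-1)\ge\lambda/(2\log p)$ and $b=p^{1/(2\log p)}H=\sqrt eH$. Thus

$$\sum_t\langle\psi_t,\theta_t-\theta_0\rangle\le\frac{\lambda R^2}2+\frac{2e\,n_jH^2\log p}\lambda\le4RH\sqrt{n_j\log p}.$$

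Each summand lies in $[-2RH,2RH]$. Its conditional mean given the past is at least $\sigma\|\theta_t-\theta_0\|_2^2-\eta$. By the Azuma–Hoeffding inequality, with probability at least $1-2^{-j}\delta$ the sum of the conditional means exceeds the displayed sum by at most $3RH\sqrt{n_j\log(2^j/\delta)}$. By convexity, the average $\bar\theta$ of the iterates then satisfies

$$\sigma\|\bar\theta-\theta_0\|_2^2\le5RH\sqrt{\frac{\log(2^jp/\delta)}{n_j}}+\eta\le\Big(\frac{5\sqrt2}{256}+\frac1{36}\Big)\sigma r_j^2\le\frac{\sigma r_j^2}{16}.$$

The new $c$ is a closest $k$-sparse vector to $\bar\theta$, so $\|c-\theta_0\|_2\le2\|\bar\theta-\theta_0\|_2\le r_j/2$. Induction and a union bound finish the proof. □

## B Omitted Proofs from Section 3

### B.1 Proof of Lemma 2 and Theorem 3

Fix $(z,g)$ with $z\in\mathcal S(\theta)$. Write $A=A_{z,\theta}$, $q=q(z,\theta)$, $t=A(q)$ and $t^0=\Lambda(z,g)\theta_0$.

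The rows of player $i$ in $\Lambda(z,y)$ depend only on $y_{-i}$, which is conditionally independent of $y_i$. Therefore

$$\mathbb E[\psi(w,\theta)\mid z,g]=\Lambda(z,g)'(q-g).$$

Let $\bar G=\bar G(t,t^0)$, and let $D$ be the average of $\nabla A$ over the segment from $g$ to $q$. Since $q=G(t)$ and $g=G(t^0)$,

$$q-g=\bar G(t-t^0),\qquad\Lambda(z,g)u=A(g)-t^0=(t-t^0)-D(q-g).$$

Put $v=\bar G^{1/2}(t-t^0)$ and $K=\bar G^{1/2}D\bar G^{1/2}$. Then $q-g=\bar G^{1/2}v$ and $\bar G^{1/2}\Lambda(z,g)u=v-Kv$.

Stability gives $\|W^{-1/2}\bar G^{1/2}\|_{\rm op}\le1$ and $\|W^{1/2}DW^{1/2}\|_{\rm op}\le1$, so $\|K\|_{\rm op}\le1$. Using also $\bar G\succeq\nu I$,

$$\begin{aligned}\langle q-g,\Lambda(z,g)u\rangle&=\langle v,v-Kv\rangle\\&=\tfrac12\|v-Kv\|_2^2+\tfrac12\big(\|v\|_2^2-\|Kv\|_2^2\big)\\&\ge\tfrac\nu2\|\Lambda(z,g)u\|_2^2.\end{aligned}$$

This proves the lemma. Since $\|q-y\|_\infty\le1$, we have $\|\psi\|_\infty\le H$. Taking expectations shows that $\psi$ is $(H,\nu\gamma/2,0)$-oriented, and Theorem 3 follows from Theorem 1. □

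### B.2 Proof of Lemma 4

Let $q^*$ be the equilibrium of $A^*$ and let $t^*=A^*(q^*)$. Since $\nabla G(t^*)$ is invertible, $q^*=G(t^*)$ is an interior point of $\mathcal Q$. Differentiating the inequality of Definition 3 at $q^*$ shows that $I-\nabla G(t^*)\nabla A^*(q^*)$ has smallest singular value at least $\mu$. Hence

$$M=\big(\nabla G(t^*)^{-1}-\nabla A^*(q^*)\big)^{-1}$$

exists, and $\|M\|_{\rm op}\le\|\nabla G(t^*)\|_{\rm op}/\mu\le C$.

Regularity also gives

$$\mu\|q-q^*\|_2\le\|G(A(q))-G(A^*(q))\|_2\le C\beta,$$

and likewise for $g$. So $t=A(q)$ and $t^0=A^0(g)$ are within $C\beta$ of $t^*$.

Let $\bar G=\bar G(t,t^0)\succeq\nu I$. Let $D$ and $D^0$ be the averages of $\nabla A$ and $\nabla A^0$ over the segment from $g$ to $q$. From $t-t^0=\bar G^{-1}(q-g)$ we obtain

$$\begin{aligned}A(q)-A^0(q)&=(\bar G^{-1}-D^0)(q-g),\\ A(g)-A^0(g)&=(\bar G^{-1}-D)(q-g).\end{aligned}\tag{9}$$

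The games lie in a finite-dimensional space of polynomials, so their first and second derivatives on $\mathcal Q$ are bounded by a constant times their norm. Also, $\nabla G$ is Lipschitz on $[-T,T]^d$. It follows that

$$\|M(\bar G^{-1}-D^0)-I\|_{\rm op}\le C\beta,$$

with $C$ independent of $\beta$ and $A^*$. Choose $\beta$ so that this is at most $1/2$.

The first identity in (9) now gives (5), and the second gives the lower bound in (6). The upper bound in (6) follows from (5) and the Cauchy–Schwarz inequality. □

### B.3 Proof of Lemma 5

The bound $\|\psi_\vartheta\|_\infty\le C$ is immediate. Let $u=\theta-\theta_0$, and note that $\|\Lambda(z,g)u\|_2\le2HB$. Call $z$ *good* if $\|A_{z,\vartheta-\theta_0}\|\le\beta$. We claim that in every good market

$$\mathbb E[\langle\psi_\vartheta(w,\theta),u\rangle\mid z,g]\ge c\,1\{z\in\mathcal U\}\|\Lambda(z,g)u\|_2^2.\tag{10}$$

In the first case of (7), the subgradient inequality gives

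$$\langle\psi_\vartheta,u\rangle\ge\|A_{z,\theta-\vartheta}\|-\|A_{z,\theta_0-\vartheta}\|>\beta.$$

This implies (10) because $\|\Lambda(z,g)u\|_2$ is bounded.

In the second case, $A=A_{z,\theta}$ is within $4\beta$ of $A^*$, and $A^0=A_{z,\theta_0}$ is within $3\beta$ of $A^*$. The left side of (10) equals $\langle M(A(q)-A^0(q)),q-g\rangle$. By Lemma 4 it is at least $c\|A(g)-A^0(g)\|_2^2=c\|\Lambda(z,g)u\|_2^2$.

In the third case, $\vartheta$ does not accept $z$. A good market in $\mathcal U$ is always accepted, because its true game is within $\beta$ of $\mathcal N$. So $z\notin\mathcal U$, and both sides of (10) vanish.

The markets that are not good have probability $\pi(\vartheta)$, and both sides of (10) are bounded by $C$ in absolute value. Taking expectations gives

$$\langle\mathbb E\,\psi_\vartheta(w,\theta),u\rangle\ge c\gamma\|u\|_2^2-C\pi(\vartheta).\qquad\square$$

### B.4 Proof of Lemma 6

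Let $t^0=\Lambda(z,g)\theta_0$ and $v=\frac12\Lambda(z,g)(\theta-\theta_0)$. The vector $\bar t$ depends only on $z$. By conditional independence of the actions, the conditional mean of (8) given $(z,g)$ in an accepted market is

$$h(\bar t):=\big\langle G(\bar t)-G(t^0),\ 2v-(\bar t-t^0)\big\rangle.$$

Put $e(z)=\|A_{z,\theta^*-\theta_0}\|$, so that $\mathbb E\,e(z)\le\kappa^{1/4}\|\theta^*-\theta_0\|_2$.

For the first inequality take $\theta=\theta^*$. Since $G$ is monotone,

$$h(\bar t)\le2\langle G(\bar t)-G(t^0),v\rangle\le Ce(z).$$

Taking expectations proves the claim.

For the second inequality take $\vartheta=\theta^*$. It suffices to show that

$$\mathbb E[\ell(w;\theta,\theta^*)\mid z,g]\ge\nu\,1\{z\in\mathcal U\}\|v\|_2^2-Ce(z).\tag{11}$$

If $e(z)>\beta$, this holds by boundedness. If $e(z)\le\beta$ and $z$ is not accepted, then $z\notin\mathcal U$ and the left side is zero.

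Suppose finally that $e(z)\le\beta$ and $z$ is accepted. Lemma 4 gives $\|q(z,\theta^*)-g\|_2\le Ce(z)$. Hence $\bar t$ is within $Ce(z)$ of

$$t^0+v=\tfrac12\Lambda(z,g)(\theta+\theta_0)\in[-T,T]^d.$$

The function $h$ is $C$-Lipschitz on this cube, and $h(t^0+v)=\langle G(t^0+v)-G(t^0),v\rangle\ge\nu\|v\|_2^2$. This proves (11). □

### B.5 Proof of Theorem 7

**A good guide exists.** We use Maurey's sampling argument [24]. Since $\|\theta_0\|_1\le B$, there is a random vector with values in $\{0,\pm Be_j\}$ and mean $\theta_0$. Let $\vartheta$ be the average of $m$ independent copies.

For fixed $z$ and $y$, each entry of $\Lambda(z,y)\vartheta$ is an average of independent variables in $[-T,T]$. Hoeffding's inequality and Fubini's theorem give

$$\mathbb E_\vartheta\,\pi(\vartheta)\le\pi_m:=2d|\mathcal Y|\exp\big(-m\beta^2/(2T^2)\big).$$

So some guide in step 2 has $\pi(\vartheta)\le\pi_m$.

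**Step 2.** Every run uses the constants $(C,c\gamma,C\pi_m)$ of Lemma 5. All outputs are $k$-sparse and lie in $\Theta$, because truncation does not increase the $\ell_1$ norm. By Theorem 1, with probability at least $1-\delta$ the run with the good guide returns $\theta^*\in\mathcal L$ with

$$\|\theta^*-\theta_0\|_2\le\epsilon_1:=\frac C\gamma\sqrt{\frac{k\log(p/\delta)}n}+C\sqrt{\frac{\pi_m}\gamma}.$$

**Step 3.** Condition on the first part of the sample. We have $|\ell|\le C$ and $|\mathcal L|\le(2p+1)^m$. By Hoeffding's inequality, with probability at least $1-\delta$ all sample means in step 3 are within

$$\epsilon_2:=C\sqrt{m\log(p/\delta)/n}$$

of their expectations. Lemma 6 and the choice of $\tilde\theta$ then give

$$\begin{aligned}\frac{\nu\gamma}4\|\tilde\theta-\theta_0\|_2^2-C\epsilon_1-\epsilon_2&\le\mathbb E_n\,\ell(w;\tilde\theta,\theta^*)\\&\le\max_{\vartheta\in\mathcal L}\mathbb E_n\,\ell(w;\theta^*,\vartheta)\le C\epsilon_1+\epsilon_2.\end{aligned}\tag{12}$$

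**Step 4.** By Markov's inequality, $\pi(\theta)\le\kappa\beta^{-4}\|\theta-\theta_0\|_2^4$. Applying Lemma 5 at the point $\theta$ with the guide $\vartheta=\theta$ gives

$$\langle\mathbb E\,\psi_\theta(w,\theta),\theta-\theta_0\rangle\ge c\gamma\|\theta-\theta_0\|_2^2-C\|\theta-\theta_0\|_2^4.$$

Choose $c_1$ so that the right side is at least $\frac12c\gamma\|\theta-\theta_0\|_2^2$ whenever $\|\theta-\theta_0\|_2\le2\rho$.

Next choose $C_1$, and then the constant in the condition on $n$, large enough that $\epsilon_1+\epsilon_2$ is a sufficiently small multiple of $\gamma^2$. This is possible because $\pi_m\le C(\gamma/2)^{cC_1}$ and $\gamma\sqrt{\log(2/\gamma)}$ is bounded. Inequality (12) then gives $\|\tilde\theta-\theta_0\|_2\le\rho$.

On this event, the search set of step 4 contains $\theta_0$ and the $k$-sparse point $\tilde\theta$. It also lies within $2\rho$ of $\theta_0$, so the moment is $(C,c\gamma/2,0)$-oriented on it. Theorem 1, with these inputs, gives the stated rate with conditional probability at least $1-\delta$.

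**Running time.** There are at most $(2p+1)^m+1$ runs of Algorithm 1 and $(2p+1)^{2m}$ comparisons. By Remark 1, each takes time polynomial in $n$ and $p$. □

## C Omitted Proofs from Section 4

### C.1 Upper Bounds in Theorem 8

In Algorithm 1, replace $\psi(w_t,\theta_t)$ by the answers to $p$ queries for the coordinates of $\mathbb E\,\psi(w,\theta_t)$, clipped to $[-H,H]$. On a subset of the $\ell_1$ ball of radius $B$, tolerance $\tau$ adds at most $2BH\tau$ to $\eta$. The proof of Theorem 1 is otherwise unchanged, with $n$ counting iterations.

For part 1, use (4) on $\{\|\theta\|_1\le B,\ |\Delta^i|\le\bar\Delta\}$. All markets are stable by Example 2, and the full design matrix dominates $\Sigma(\mathcal U)$. Error $\gamma$ is reached with $C\gamma^{-4}k\log p$ iterations and tolerance $c\gamma^3$.

For part 2, use Algorithm 2 with $n=C\gamma^{-6}k\log p$ and tolerance $c\gamma^5$, and replace the sample means in step 3 by queries. The tolerance adds only a small multiple of $\gamma^2$ to $\epsilon_1+\epsilon_2$ and to the final error. The number of queries is at most $p^{C\log(1/\gamma)}$.

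### C.2 The Games Used in the Lower Bound

Fix $\Delta=\bar\Delta>1/L$. Consider the symmetric game $q_i=G(a+\Delta q_{-i})$ with index $a\in\mathbb R$. Its best response is strictly increasing, so every equilibrium has $q_1=q_2$. The equilibria are the values $q=G(t)$ with

$$\varphi(t):=t-\Delta G(t)=a.$$

Under any selection rule, the law of $(y_1,y_2)$ is an affine function of $\omega=(\mathbb Eq,\mathbb Eq^2)$.

**A region with several equilibria.** The function $\varphi$ tends to $\pm\infty$ at $\pm\infty$ and has a negative derivative somewhere. So all $a$ in some open interval have at least three roots. By Sard's theorem, this interval contains a regular value $a^*$. Three roots at $a^*$ therefore extend continuously to nearby $a$.

The corresponding points $(q,q^2)$ lie on a parabola, so they span a nondegenerate triangle. Let $\omega^*$ be its centroid at $a^*$. By continuity, there are $a_0>0$ and $\rho_0\in(0,1]$ such that

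$$\text{if }|a-a^*|\le a_0,\text{ every }\omega\text{ with }\|\omega-\omega^*\|_\infty\le\rho_0\text{ arises from a selection rule.}\tag{13}$$

**A region with one equilibrium.** Choose $a_1$ with $\Delta G'(t)\le1/2$ for $t\ge a_1$. For $a\ge a_1$, the best response is a contraction with factor $1/2$, so the game is $1/2$-regular. Its equilibrium $q(a)$ is twice continuously differentiable, strictly increasing and bounded. It is therefore not affine on any half-line. Choose $b>0$ with $a^*+b>a_1$ and $q''(a^*+b)\ne0$.

**The parameters.** Let $s=\lfloor\log_3(1/\gamma)\rfloor$, which is large when $\gamma_0$ is small. Write $p=2p_0+4$. Let $\xi$ be uniform on $\{-1,1\}^{p_0}$, and let $x_1=x_2=(1;\xi)$.

For a set $S$ of $s$ coordinates, let $\theta_S$ give both players the interaction effect $\Delta$ and the index

$$a(\xi)=a^*+\frac bs\sum_{j\in S}\xi_j.$$

Then $\|\theta_S\|_0\le2s+4\le k$ and $\|\theta_S\|_1=B_0:=2(|a^*|+b+\Delta)$. The inequality $\mathbb E(\xi'u)^4\le3\|u\|_2^4$, together with Minkowski's inequality, gives the fourth-moment bound with constant $(2+\sqrt3)^2\le14$.

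**The design condition.** For large $s$, the set $\mathcal U$ contains all markets in which at most two coordinates of $\xi_S$ equal $-1$. The matrix $\Sigma(\mathcal U)$ is block diagonal with two identical blocks.

For a vector $u=(u_0,u_S,u_{S^c},u_\Delta)$ in one block, let

$$V(\xi_S)=u_0+u_S'\xi_S+u_\Delta\,q(a(\xi)),$$

and let $\bar V$ be the maximum of $|V|$ over these sign patterns. Integrating over $\xi_{S^c}$ shows that the quadratic form of the block at $u$ is at least $2^{-s}(\bar V^2+\|u_{S^c}\|_2^2)$.

The mixed second difference of $V$ in two coordinates, taken at the all-ones pattern, equals

$$u_\Delta\big[q(a^*+b)-2q(a^*+b-2b/s)+q(a^*+b-4b/s)\big].$$

The bracket has absolute value at least $cs^{-2}$, so $|u_\Delta|\le Cs^2\bar V$. First differences give $|u_j|\le Cs^2\bar V$ for $j\in S$. The value at the all-ones pattern then gives $|u_0|\le Cs^3\bar V$. Hence, for large $s$ and every selection rule,

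$$\Sigma(\mathcal U)\succeq c\,2^{-s}s^{-6}I\succeq3^{-s}I\succeq\gamma I.$$

### C.3 A Selection Rule That Hides the Support

Let $c_0=a_0^2/(8b^2)$.

**Lemma 9.** *For large $s$, there is a selection rule for $\theta_S$ under which $\omega=\omega^*+f(\xi_S)$, where $f=(f_1,f_2)$, $|f_i|\le1$, and each $f_i$ is orthogonal to all polynomials of degree at most $c_0s$.*

*Proof.* Let $E=\{|a(\xi)-a^*|\le a_0\}$. By Hoeffding's inequality, $\Pr(E^c)\le2e^{-4c_0s}$. On $E^c$, select the largest equilibrium. This defines $f$ on $E^c$, with $|f_i|\le1$.

A polynomial $P$ of degree at most $j$ on the cube satisfies $(\mathbb EP^2)^{1/2}\le e^j\,\mathbb E|P|$ [22, Theorem 9.22]. For a polynomial in $\xi_S$ of degree at most $c_0s$, the Cauchy–Schwarz inequality therefore gives, for large $s$,

$$\mathbb E[|P|1_{E^c}]\le\sqrt2\,e^{-c_0s}\,\mathbb E|P|\le\frac{\rho_0}2\,\mathbb E|P|.$$

Rearranging gives $\mathbb E[|P|1_{E^c}]\le\rho_0\,\mathbb E[|P|1_E]$.

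So $P1_E\mapsto-\mathbb E[f_iP1_{E^c}]$ is a well-defined linear functional of norm at most $\rho_0$ on a subspace of $L^1(E)$. By the Hahn–Banach theorem, it is represented by a function on $E$ bounded by $\rho_0$. Define $f_i$ on $E$ to be that function. Then $\mathbb E[f_iP]=0$ for all such $P$. By (13), a selection rule generates $\omega^*+f$ on $E$. □

Call the resulting law $P_S$. By Appendix C.2, it belongs to $\mathcal P$.

### C.4 Lower Bound in Theorem 8

Let $P_*$ be the law under which $y$ is independent of $\xi$ and has the distribution given by $\omega^*$. For a query $\phi$, the conditional mean of $\phi$ given $\xi$ has the form

$$\phi_0(\xi)+\phi_1(\xi)\,\omega_1+\phi_2(\xi)\,\omega_2,\qquad|\phi_1|,|\phi_2|\le4.$$

Write hats for Fourier coefficients on the cube. By Lemma 9,

$$\mathbb E_{P_S}\phi-\mathbb E_{P_*}\phi=\sum_{i=1}^2\ \sum_{I\subseteq S,\ |I|>c_0s}\hat f_i(I)\,\hat\phi_i(I).$$

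Draw $S$ uniformly at random. Then $\Pr(I\subseteq S)\le(s/p_0)^{|I|}$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\begin{aligned}\mathbb E_S\big(\mathbb E_{P_S}\phi-\mathbb E_{P_*}\phi\big)^2&\le2\sum_{i=1}^2\sum_{|I|>c_0s}\Pr(I\subseteq S)\,\hat\phi_i(I)^2\\&\le64\,(s/p_0)^{c_0s}.\end{aligned}\tag{14}$$

Consider an algorithm with $Q$ queries of tolerance $1/Q$. Answer each query with $\mathbb E_{P_*}\phi$ whenever this is within tolerance, and with the true value otherwise.

Compare this with the run in which every answer is $\mathbb E_{P_*}\phi$. The queries and the output of that run are independent of $S$. By (14), Markov's inequality and a union bound, the two runs differ with probability at most $64\,Q^3(s/p_0)^{c_0s}$.

If $S$ and $S'$ are disjoint, then $\|\theta_S-\theta_{S'}\|_2=2b/\sqrt s>2\gamma$. So the sets $S$ for which a given output is within $\gamma$ of $\theta_S$ intersect pairwise. An output independent of $S$ therefore succeeds with probability at most $s^2/p_0$. Since $p_0\ge s^3$, this is at most $1/6$ for large $s$.

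Success with probability $2/3$ thus requires $64\,Q^3(s/p_0)^{c_0s}\ge1/2$. Because $p_0/s\ge p_0^{2/3}$, this gives $Q\ge p^{\,c\log(1/\gamma)}$ when $\gamma_0$ is small. □

### C.5 Proofs of Remarks 2 and 3

For Remark 2, add to $z$ an independent uniform variable $\zeta\in[0,1]$, also under $P_*$. In Lemma 9, use the fractional part of $j\zeta$ in place of the random draw that selects the equilibrium. The equilibrium is now a function of $z$.

As $j\to\infty$, the expectation of each bounded query converges to its value under a draw independent of $\zeta$. This is clear for queries that are step functions of $\zeta$, and it follows in general by approximation in $L^1$.

The run with answers $\mathbb E_{P_*}\phi$ does not depend on $j$. By dominated convergence, the mean squared differences for its queries obey (14) in the limit. An algorithm that succeeds for every $j$ must therefore satisfy the same lower bound.

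For Remark 3, take $b=a_0$ in the definition of $\theta_S$. By (13), a selection rule gives $\omega=\omega^*$ in every market, so all the parameters $\theta_S$ generate $P_*$. Under this rule, $g_i$ has a constant mean and a constant positive variance given $\xi$. The smallest eigenvalue of $\mathbb E[\Lambda(z,g)'\Lambda(z,g)]$ is therefore bounded away from zero, uniformly in $s$ and $p$. □
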